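\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,bbm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\expp}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\id}{\mathbbm{1}}

\begin{document}

\title{Variance bounds for common randomized measurements from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the variance bound of Vermersch \emph{et al.}\ for multi-copy observables estimated with common randomized measurements. The original argument treats the randomness of the measurement settings and the shot noise separately, and imports a shadow-norm bound for the latter. We apply the Cauchy--Schwarz inequality once, to the estimator itself and before any averaging, and obtain both contributions with their original constants. The same inequality controls all higher orders, so that the asymptotic remainder becomes an explicit bound, valid for any number of settings.
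\end{abstract}

\maketitle

{\it Introduction---}
Classical shadows~\cite{huang} convert the outcomes of randomized measurements (RMs)~\cite{toolbox} into unbiased estimates of a quantum state $\rho$. Products of independent shadows in turn estimate multi-copy observables (MCOs) $\tr(O\rho^{\otimes n})$, such as purities, moments of the partial transpose~\cite{elben}, and lower bounds on the quantum Fisher information~\cite{rathqfi}.

Changing the measurement setting is often more costly than repeating it, which has motivated the study of shadows with many shots per setting~\cite{seif,zhou,helsen}. Repetition does not remove the error caused by having few settings. To reduce this error, Vermersch, Rath, Sundar, Branciard, Preskill, and Elben introduced \emph{common randomized measurements} (CRM), which compare the data with a simulation of the same settings on a prior $\sigma$~\cite{crm}. Their main theorem bounds the variance of any MCO estimate in terms of the distance between $\rho$ and $\sigma$.

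Their proof starts from a variance formula of Ref.~\cite{rathbatch} and splits the leading term into setting noise and shot noise. The former is bounded through an orthogonality calculation for pairs of Pauli strings. For the latter, they quote the shadow-norm bound of Huang, Kueng, and Preskill, which rests on a further calculation for pairs of strings~\cite[Lemma~4 and Proposition~3]{huang}. Yang \emph{et al.}~\cite{yang} later used the same split to derive exact single-copy variances for several ensembles, and a sharp constant for the Pauli shadow norm was recently reported in Ref.~\cite{senge}. We know of no shorter proof of the full theorem than the original one.

In this work, we prove the theorem without the split, the shadow norm, or either pair calculation. Our approach is to postpone all averages. Suppose that a random variable $\xi$ obeys $\xi^2\le FG$ in every run, where $F\ge0$ depends only on the setting $U$, and where the mean of $G$ at fixed $U$ never exceeds a constant $c$. Averaging first over outcomes and then over settings gives $\expp[\xi^2]\le c\,\expp[F]$. For CRM shadows, one Cauchy--Schwarz inequality provides such a factorization, with the observable in $F$ and all the outcomes in $G$.

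The weights in this inequality are borrowed from the last step of the shadow-norm proof in Ref.~\cite{huang}, where they are applied to the coefficients of the observable after the second moment has been computed. Our contribution is to apply them to the multi-shot data, which makes that computation unnecessary and accounts for the prior at the same time. To pass from one copy to several we use Hoeffding's orthogonal decomposition of U-statistics~\cite{hoeffding}, which here amounts to expanding a product.

{\it Randomized measurements \& shadows---}
Let $\rho$ be a state of $N$ qubits. A setting is a unitary $U=\bigotimes_iU_i$ whose factors are drawn independently, with $U_i^\dag ZU_i$ uniform on the Pauli matrices $\{X,Y,Z\}$. We draw $N_U$ independent settings $U^{(r)}$. For each of them, $N_M$ copies of $U^{(r)}\rho\,U^{(r)\dag}$ are measured in the computational basis, and $\widehat P_\rho(\s|U^{(r)})$ is the observed frequency of the bitstring $\s$. The standard shadows are
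\begin{equation}
\hat\rho^{(r)}=\sum_\s\widehat P_\rho(\s|U^{(r)})\,
\mathcal M^{-1}\big(U^{(r)\dag}\ket{\s}\!\bra{\s}U^{(r)}\big),
\label{eq:shadow}
\end{equation}
where $\mathcal M^{-1}$ acts on each qubit as $B\mapsto3B-\tr(B)\id$~\cite{huang}. We write $\expp_{QM}$ for the average over outcomes at fixed setting, $\expp_U$ for the average over settings, and $\expp=\expp_U\expp_{QM}$.

{\it CRM shadows---}
The prior $\sigma$ is any fixed Hermitian operator; neither positivity nor unit trace is required. Let $\sigma^{(r)}$ be given by Eq.~\eqref{eq:shadow} with $\widehat P_\rho$ replaced by $P_\sigma(\s|U)=\bra{\s}U\sigma U^\dag\ket{\s}$. The CRM shadows of Ref.~\cite{crm} are
\begin{equation}
\hat\rho^{(r)}_\sigma=\hat\rho^{(r)}-\sigma^{(r)}+\sigma .
\label{eq:crm}
\end{equation}
They are independent and identically distributed, with mean $\rho$. The choice $\sigma=0$ gives back standard shadows.

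{\it Variance of Pauli observables---}
Let $O$ be a Pauli string with $N_A$ non-identity factors, estimated by $\hat O=N_U^{-1}\sum_r\tr(O\hat\rho_\sigma^{(r)})$. A setting measures $O$ with probability $3^{-N_A}$, and then supplies $N_M$ independent signs. As we show in the Supplemental Material (SM), App.~\ref{app:pauli}, this immediately gives the first bound of Ref.~\cite{crm},
\begin{equation}
\Var[\hat O]\le\frac{3^{N_A}}{N_U}
\left(\tr[O(\rho-\sigma)]^2+\frac1{N_M}\right).
\label{eq:pauli}
\end{equation}
These statistics of one string at a time are all that the general proof needs. The estimates of different strings are correlated, but we never evaluate their correlations.

{\it Variance of MCOs---}
Let $O$ be an $n$-copy observable that acts as the identity outside a set $A$ of $N_A$ qubits in every copy. Choose an integer $m\ge n$ dividing $N_U$, split the CRM shadows into $m$ groups of equal size, and let $\hat\rho_\sigma^{[t]}$ be the average of group $t$. The batch estimator~\cite{rathbatch,crm} of $\tr(O\rho^{\otimes n})$ is
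\begin{equation}
\hat O=\frac{(m-n)!}{m!}\sum_{\substack{t_1,\dots,t_n\\ \text{distinct}}}
\tr\Big[O\,\hat\rho_\sigma^{[t_1]}\otimes\dots\otimes\hat\rho_\sigma^{[t_n]}\Big].
\label{eq:estimator}
\end{equation}
Write $\rho_A,\sigma_A$ for the partial traces over the complement $\bar A$, and $O_{\rm sym}$ for the restriction of $O$ to $A$, averaged over all permutations of the copies. For $k=1,\dots,n$, set
\begin{equation}
O_A^{(k)}=\tr_{k+1,\dots,n}\Big[O_{\rm sym}\big(\id^{\otimes k}\otimes\rho_A^{\otimes(n-k)}\big)\Big].
\label{eq:Ok}
\end{equation}
With $\|\cdot\|_2$ the Hilbert--Schmidt norm, define
\begin{equation}
v=3^{N_A}\|\rho_A-\sigma_A\|_2^2+\frac{2^{N_A}}{N_M}.
\label{eq:v}
\end{equation}
We prove in the SM, Apps.~\ref{app:general} and~\ref{app:pauli}, that $\hat O$ is unbiased and that
\begin{equation}
\Var[\hat O]\le\sum_{k=1}^n\binom nk^{2}\,\|O_A^{(k)}\|_2^2
\left(\frac{k\,v}{N_U}\right)^{k}.
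\label{eq:main}
\end{equation}
Separating the term $k=1$ yields
\begin{align}
\Var[\hat O]\le{}&\frac{n^2\|O_A^{(1)}\|_2^2}{N_U}
\left(3^{N_A}\|\rho_A-\sigma_A\|_2^2+\frac{2^{N_A}}{N_M}\right)\nonumber\\
&+\mathcal O\big(N_U^{-2}\big),
\label{eq:original}
\end{align}
which is the main theorem of Ref.~\cite{crm} [Eq.~(6) of the April 2023 preprint], with the same hypotheses and constants.

Equation~\eqref{eq:main} also bounds the remainder, which that preprint leaves unquantified. The bound does not depend on $m$, so it covers the unbatched case $m=N_U$. It shows that reducing $v$, through a better prior or more shots, suppresses the bound at order $k$ as $v^k$. For standard single-shot shadows, bounds of this all-order type were given in Ref.~\cite{rathqfi}.

{\it Example: Purity estimation---}
For $p_2=\tr(\rho_A^2)$, the observable is the swap of two copies of $A$. Then $O_A^{(1)}=\rho_A$, while $O_A^{(2)}$ is the swap itself, with squared norm $4^{N_A}$. Equation~\eqref{eq:main} becomes
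\begin{equation}
\Var[\hat p_2]\le\frac{4p_2\,v}{N_U}+\frac{4^{N_A+1}v^2}{N_U^2}.
\end{equation}
The leading term of this bound is the larger one as soon as $N_U\ge4^{N_A}v/p_2$.

{\it Conclusion and outlook---}
Both terms of the CRM variance bound follow from one inequality applied before averaging, and its tensor powers control all higher orders. The argument does not recover the sharp shadow-norm constant reported in Ref.~\cite{senge}, which, inserted into the original proof, would lower the base $2$ in Eq.~\eqref{eq:v} to $1+1/\sqrt2$. Any such improvement of $v$ carries over to Eq.~\eqref{eq:main}, since App.~\ref{app:general} does not use the form of $v$. It would be interesting to know which other ensembles, for instance shallow Clifford circuits, admit an equally effective factorization.

\begin{thebibliography}{99}

\bibitem{huang}
H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020); numbering as in arXiv:2002.08953.

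\bibitem{toolbox}
A. Elben, S. T. Flammia, H.-Y. Huang, R. Kueng, J. Preskill, B. Vermersch, and P. Zoller, The randomized measurement toolbox, Nat. Rev. Phys. \textbf{5}, 9 (2023).

\bibitem{elben}
A. Elben \emph{et al.}, Mixed-state entanglement from local randomized measurements, Phys. Rev. Lett. \textbf{125}, 200501 (2020).

\bibitem{rathqfi}
A. Rath, C. Branciard, A. Minguzzi, and B. Vermersch, Quantum Fisher information from randomized measurements, Phys. Rev. Lett. \textbf{127}, 260501 (2021).

\bibitem{seif}
A. Seif, Z.-P. Cian, S. Zhou, S. Chen, and L. Jiang, Shadow distillation: Quantum error mitigation with classical shadows for near-term quantum processors, PRX Quantum \textbf{4}, 010303 (2023).

\bibitem{zhou}
Y. Zhou and Q. Liu, Performance analysis of multi-shot shadow estimation, Quantum \textbf{7}, 1044 (2023).

\bibitem{helsen}
J. Helsen and M. Walter, Thrifty shadow estimation: Reusing quantum circuits and bounding tails, Phys. Rev. Lett. \textbf{131}, 240602 (2023).

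\bibitem{crm}
B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, and A. Elben, Enhanced estimation of quantum properties with common randomized measurements, PRX Quantum \textbf{5}, 010352 (2024); arXiv:2304.12292.

\bibitem{rathbatch}
A. Rath \emph{et al.}, Entanglement barrier and its symmetry resolution: Theory and experimental observation, PRX Quantum \textbf{4}, 010318 (2023).

\bibitem{yang}
Z. Yang, D. Chen, Z. Li, and H. Zhu, High-precision fidelity estimation with common randomized measurements, arXiv:2511.22509.

\bibitem{senge}
S. Senge, LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026, arXiv:2612.01141, Sec.~10.30.25.

\bibitem{hoeffding}
W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Stat. \textbf{19}, 293 (1948).

\bibitem{hayashi}
M. Hayashi, Covariance spectra of classical shadows: Finite-sample recovery for selected observables, arXiv:2606.00527.

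\end{thebibliography}

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\textbf{Supplemental Material: Variance bounds for common randomized measurements from a single inequality}}
\end{center}

\section{From one copy to several copies}
\label{app:general}

In this appendix, we deduce Eq.~\eqref{eq:main} from two properties of a single CRM shadow,
\begin{equation}
\expp[\hat\rho_\sigma]=\rho,
\qquad
\Var\big[\tr\big((B\otimes\id_{\bar A})\hat\rho_\sigma\big)\big]\le v\,\|B\|_2^2
\quad\text{for every Hermitian $B$ on $A$},
\label{eq:onecopy}
\end{equation}
which are proved in App.~\ref{app:pauli}. We take $O$ Hermitian, so that every $O_A^{(k)}$ is Hermitian. For a non-Hermitian $O=O'+iO''$, with $\Var[\hat O]=\expp|\hat O-\expp\hat O|^2$, it suffices to add the bounds for the Hermitian operators $O'$ and $O''$.

\subsection{Expansion around the state}

The batch errors $\delta_t=\tr_{\bar A}(\hat\rho_\sigma^{[t]})-\rho_A$ are independent and have mean zero. By Eq.~\eqref{eq:estimator}, $\hat O$ is the average of $\tr[O_{\rm sym}\bigotimes_{t\in T}(\rho_A+\delta_t)]$ over the $n$-element subsets $T$ of $\{1,\dots,m\}$. A given $k$-element set $S$ lies in a fraction $\binom nk/\binom mk$ of these subsets. Expanding the products and using the symmetry of $O_{\rm sym}$, we get
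\begin{equation}
\hat O=\tr(O\rho^{\otimes n})+\sum_{k=1}^n\frac{\binom nk}{\binom mk}\sum_{|S|=k}h_S,
\qquad
h_S=\tr\Big[O_A^{(k)}\bigotimes_{t\in S}\delta_t\Big].
\label{eq:expansion}
\end{equation}
Each $h_S$ has mean zero, so $\hat O$ is unbiased. If $S\ne S'$, some $\delta_t$ occurs in exactly one of $h_S$ and $h_{S'}$, and averaging over it gives $\expp[h_Sh_{S'}]=0$. This is the Hoeffding decomposition~\cite{hoeffding}, which also underlies the variance formula of Ref.~\cite{rathbatch}.

\subsection{Bounding all orders}

Regard Hermitian operators as real vectors with inner product $\tr(BB')$. Equation~\eqref{eq:onecopy} says that the covariance matrix of $\tr_{\bar A}(\hat\rho_\sigma)$ has its eigenvalues in $[0,v]$ (see Ref.~\cite{hayashi} for this spectral view of shadows). A batch averages $N_U/m$ independent shadows, so the covariance matrix $C$ of $\delta_t$ has its eigenvalues in $[0,mv/N_U]$. By independence, $\bigotimes_{t\in S}\delta_t$ has covariance matrix $C^{\otimes k}$, and hence $\expp[h_S^2]\le(mv/N_U)^k\|O_A^{(k)}\|_2^2$. There are $\binom mk$ sets of size $k$, so Eq.~\eqref{eq:expansion} gives
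\begin{equation}
\Var[\hat O]\le\sum_{k=1}^n\frac{\binom nk^2}{\binom mk}
\left(\frac{mv}{N_U}\right)^k\|O_A^{(k)}\|_2^2 .
\end{equation}
Since $\binom mk\ge(m/k)^k$, Eq.~\eqref{eq:main} follows.

\section{Single-copy bounds for local Pauli measurements}
\label{app:pauli}

In this appendix, we prove Eq.~\eqref{eq:onecopy}. We consider one setting $U$ with its outcomes $\s^{(1)},\dots,\s^{(N_M)}$. For a Pauli string $\gamma=\bigotimes_i\gamma_i$, let $|\gamma|$ be its number of non-identity factors, and put $\Delta_\gamma=\tr[\gamma(\rho-\sigma)]$. We write $\gamma\sim U$ if $\gamma_i\in\{\id,U_i^\dag ZU_i\}$ for all $i$. This event has probability $3^{-|\gamma|}$.

\subsection{Estimating a Pauli string}

The map $\mathcal M^{-1}$ is self-adjoint and multiplies $\gamma$ by $3^{|\gamma|}$, as one reads off from its action on one qubit. Equations~\eqref{eq:shadow} and~\eqref{eq:crm} therefore give
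\begin{equation}
\tr[\gamma(\hat\rho_\sigma-\sigma)]=3^{|\gamma|}d_\gamma,
\qquad
d_\gamma=\sum_\s\big[\widehat P_\rho(\s|U)-P_\sigma(\s|U)\big]\bra{\s}U\gamma U^\dag\ket{\s}.
\label{eq:coefficient}
\end{equation}
If $\gamma\not\sim U$, some factor of $U\gamma U^\dag$ anticommutes with $Z$ and so has zero diagonal. Thus $d_\gamma=0$. If $\gamma\sim U$, then $U\gamma U^\dag$ is diagonal with entries $\pm1$. In that case $d_\gamma+\tr(\gamma\sigma)$ is the average of the $N_M$ signs $\bra{\s^{(j)}}U\gamma U^\dag\ket{\s^{(j)}}$. At fixed $U$ these signs are independent, with mean $\tr(\gamma\rho)$ and variance at most one, so
\begin{equation}
\expp_{QM}[d_\gamma]=\Delta_\gamma,
\qquad
\expp_{QM}[d_\gamma^2]\le\Delta_\gamma^2+\frac1{N_M}
\qquad(\gamma\sim U).
\label{eq:signs}
\end{equation}
After averaging over $U$, the first relation shows that $3^{|\gamma|}d_\gamma$ has mean $\Delta_\gamma$ for every $\gamma$, that is, $\expp[\hat\rho_\sigma]=\rho$. The second shows that its second moment is at most $3^{|\gamma|}(\Delta_\gamma^2+1/N_M)$, which gives Eq.~\eqref{eq:pauli}.

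\subsection{Estimating a general observable}

From now on, sums run over strings supported in $A$. Expand $B=\sum_\gamma b_\gamma\gamma$ with real coefficients. Parseval's identity reads
\begin{equation}
\sum_\gamma b_\gamma^2=2^{-N_A}\|B\|_2^2,
\qquad
\sum_\gamma\Delta_\gamma^2=2^{N_A}\|\rho_A-\sigma_A\|_2^2 .
\end{equation}
Let $\xi=\tr[(B\otimes\id_{\bar A})(\hat\rho_\sigma-\sigma)]$, which differs by a constant from the random variable in Eq.~\eqref{eq:onecopy}. By Eq.~\eqref{eq:coefficient} and the Cauchy--Schwarz inequality, for every setting and all outcomes,
\begin{equation}
\xi^2=\Big(\sum_{\gamma\sim U}3^{|\gamma|}b_\gamma d_\gamma\Big)^2
\le\underbrace{\Big(\sum_{\gamma\sim U}3^{|\gamma|}b_\gamma^2\Big)}_{F}\;
\underbrace{\Big(\sum_{\gamma\sim U}3^{|\gamma|}d_\gamma^2\Big)}_{G}.
\label{eq:CS}
\end{equation}
The factor $F$ depends only on $U$. Each string occurs in it with probability $3^{-|\gamma|}$, so $\expp_U[F]=\sum_\gamma b_\gamma^2=2^{-N_A}\|B\|_2^2$.

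On each qubit of $A$, a string $\gamma\sim U$ carries either the identity or the measured Pauli matrix, so $\sum_{\gamma\sim U}3^{|\gamma|}=(1+3)^{N_A}$. Equation~\eqref{eq:signs} then gives, for \emph{every} $U$,
\begin{equation}
\expp_{QM}[G]\le\sum_{\gamma\sim U}3^{|\gamma|}\Big(\Delta_\gamma^2+\frac1{N_M}\Big)
\le3^{N_A}\sum_\gamma\Delta_\gamma^2+\frac{4^{N_A}}{N_M}=2^{N_A}v .
\end{equation}
We conclude that
\begin{equation}
\Var[\xi]\le\expp[\xi^2]\le\expp_U\big[F\,\expp_{QM}[G]\big]\le2^{N_A}v\;\expp_U[F]=v\,\|B\|_2^2 .
\end{equation}
This proves Eq.~\eqref{eq:onecopy}, and with it Eqs.~\eqref{eq:main} and~\eqref{eq:original}.\hfill$\square$

\end{document}
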